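# The Communication Complexity of Learning Norm-Bounded Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ i.i.d. examples are spread over $m$ machines. How many bits must the machines exchange to compete with the best norm-bounded linear model as well as a centralized learner can? We answer this question up to logarithmic factors for convex Lipschitz losses and unrestricted output predictors.

For weights in the $\ell_p$ ball and features in the dual $\ell_q$ ball, with $1<q<\infty$, the answer in high dimension is $Nm^{\gamma(q)}$ bits. The exponent $\gamma(q)$ equals $0$, $3-4/q$, $1$ and $q/2-1$ on the four ranges separated by $q=4/3$, $2$ and $4$. The upper bound is a polynomial-time, one-pass protocol that attains the centralized rate up to a constant. The lower bound allows unlimited interaction. More generally, we give one explicit formula for the communication cost of every pair of symmetric norms, in every dimension and at every accuracy, up to logarithmic factors in accuracy and cost.

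## 1 Introduction

A learner observes $N$ independent examples $(x,y)$ from a distribution $\mathcal D$, with $x\in\mathcal X\subset\mathbb R^d$. It seeks a predictor $\hat f$ with small excess risk against the linear models with weights in $\mathcal W$:
$$\mathbb E L_{\mathcal D}(\hat f)-\inf_{w\in\mathcal W}L_{\mathcal D}(\langle w,\cdot\rangle),\qquad L_{\mathcal D}(f)=\mathbb E\,\phi(f(x),y).$$
For suitable norm balls $\mathcal W$ and $\mathcal X$, the number of examples needed does not depend on $d$. If the examples lie on $m$ machines, $n=N/m$ on each, then bits are a second resource. Sending even one example may be far more expensive than learning requires. We study the following question.

*Given the two norms, how many bits does distributed learning require?*

### 1.1 How Many Bits for Linear Models?

Let $\mathcal W$ and $\mathcal X$ be the unit balls of $\ell_p$ and $\ell_q$, where $1/p+1/q=1$ and $1<q<\infty$. In high dimension the optimal centralized excess risk is of order
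$$\varepsilon_N=N^{-1/\max(2,p)}.$$
Acharya, De Sa, Foster and Sridharan (2019) asked, for $q\ge2$, whether this rate is attainable with $\mathrm{poly}(N,m,\log d)$ bits. They gave an $\tilde O(Nm)$ protocol for $p=2$ and an impossibility result for $p=1$. They also gave an $\tilde O(N+m^{2q-1})$ protocol for $\ell_q$ features when the weights are confined to the smaller $\ell_1$ ball. Their results leave the intermediate dual pairs unresolved, and their first open question asks for matching bounds.

### 1.2 Contributions

**Dual $\ell_p/\ell_q$ models.** In high dimension, excess risk $O(\varepsilon_N)$ costs $\tilde\Theta(Nm^{\gamma(q)})$ bits (Corollary 1 and Theorem 2), with the following exponents.

| Range | $1<q\le4/3$ | $4/3\le q\le2$ | $2\le q\le4$ | $4\le q<\infty$ |
|---|---|---|---|---|
| $\gamma(q)$ | $0$ | $3-4/q$ | $1$ | $q/2-1$ |

The dimension enters the upper bound only through a seed of $O(\log N\log(dN))$ bits. In particular, the Euclidean protocol of Acharya et al. is optimal up to logarithms, and the same cost suffices all the way to $q=4$.

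**All symmetric norms.** For any two symmetric norms, dual or not, the cost is given by formula (1) below (Theorems 1 and 3). The formula involves only the norms of vectors with entries in $\{0,1\}$. It covers all $\ell_r/\ell_q$ pairs, as well as Orlicz, Lorentz and top-$k$ norms.

The protocols split $\langle w,x\rangle$ according to the relative sparsity of $w$ and $x$. Each part has its own sketch and its own frequency of communication. The transitions in the table arise from the competition between sketch size and frequency.

Section 2 gives the lower bounds and Section 3 the protocols. Proofs are in the appendices.

### 1.3 Related Work

The closest work is Acharya et al. (2019). We retain their serial use of mirror descent and their Maurey sparsification of the output. Mayekar and Tyagi (2020) study gradient compression in $\ell_p$ spaces, and Vempala, Wang and Woodruff (2020) study distributed regression. In both settings the cost is polynomial in $d$.

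Andoni, Błasiok and Filtser (2023) study the cost of estimating a single inner product in a symmetric norm, using coordinate sampling. In our problem nobody holds $w$, and the sketch must also preserve sample complexity. Our sketches draw on level-set decompositions (Indyk and Woodruff, 2005) and sparse random projections (Li, Hastie and Church, 2006).

Our information argument adapts the hide-and-seek bound of Shamir (2014) and the direct-sum and data-processing methods of Garg, Ma and Nguyen (2014) and Braverman et al. (2016). Lemma 3 combines four known devices:

- the Prod update (Cesa-Bianchi, Mansour and Stoltz, 2007);
- a prior concentrated on a baseline (Even-Dar et al., 2008);
- addition of online learners (Cutkosky, 2019);
- multilevel compression (Zukerman, Hamoud and Levy, 2025).

## 2 Linear Models: Lower Bounds

### 2.1 Preliminaries

The loss $\phi(\cdot,y)$ is convex and $1$-Lipschitz, with $\mathbb E|\phi(0,y)|<\infty$. Machines write prefix-free messages on a common board, whose contents determine the next speaker. The predictor is computed from the board. The *cost* of a protocol is the expected number of bits written, maximized over $\mathcal D$.

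Our lower bounds allow public coins and any number of rounds. Our protocols use private coins and visit the machines once, in order.

The output may be any function of $x$. It cannot be required to lie in $\mathcal W$: already for $p=2$, describing a unit vector to constant accuracy takes $\Omega(d)$ bits. The Euclidean protocol of Acharya et al. also leaves $\mathcal W$.

In statements about $\ell_p/\ell_q$, constants may depend on $q$. The notation $\tilde O$ hides powers of $\log(2dN)$, and of $\log(2/\delta)$ when an accuracy $\delta\in(0,1]$ is specified.

### 2.2 Symmetric Norms: A Complexity Measure

A norm is *symmetric* if it is invariant under permutations and sign changes of coordinates. Let $\mathcal W,\mathcal X$ be unit balls of symmetric norms, scaled so that $|\langle w,x\rangle|\le1$. Let $\omega(s)$ be the largest $t$ with $t(e_1+\dots+e_s)\in\mathcal W$. Define $\chi(k)$ likewise for $\mathcal X$.

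For powers of two $s,k\le d$, put
$$\tau=\min(s,k)\,\omega(s)\chi(k),\qquad G=\max(1,s/k),\qquad T=\frac{G\tau^2}{\delta^2},\qquad \alpha=\min\Big(1,\frac{\tau^2}{\delta^2\min(s,k)}\Big).$$
These quantities describe flat $s$-sparse weights acting on flat $k$-sparse features. The largest prediction is $\tau$, the number of examples needed is $T$, and an $\alpha$ fraction of the coordinates suffices for accuracy $\delta$. Define
$$\mathcal T(\delta)=\max T,\qquad \mathcal C(\delta)=\max\left\{\alpha s+\mathbf 1[T>n]\,\frac{\alpha\max(s,k)\,T}{\max(n,G)}\right\}.\tag{1}$$
Both maxima range over pairs with $\tau\ge\delta$, and are zero if there are none. The first term in $\mathcal C$ pays for describing a predictor. The second pays for finding one.

### 2.3 Impossibility

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that a protocol has excess risk at most $\delta/(C\log2m)$ for the absolute loss under every distribution. Then $N\ge\mathcal T(\delta)$, and its cost is at least $\mathcal C(\delta)/C$.*

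**Corollary 1.** *Fix $1<q<\infty$ and $A\ge1$. For large $N$ and $d\ge2N^{1+q}$, excess risk $A\varepsilon_N$ in the dual $\ell_p/\ell_q$ model with absolute loss requires $\Omega\big(Nm^{\gamma(q)}/\log^{O(1)}(2m)\big)$ bits.*

**Proof sketch.** We plant many independent hide-and-seek problems in one regression problem. The label noise makes the absolute loss locally quadratic. A learner therefore cannot profit by solving a few of the problems and amplifying their contribution. It must learn about a constant fraction of them, and the costs add.

## 3 Intermittent Mirror Descent

### 3.1 Dual $\ell_p/\ell_q$-Bounded Models

For nonzero coordinates, let
$$a_i=\lfloor-\log_2|w_i|^p\rfloor,\quad b_i=\lfloor-\log_2|x_i|^q\rfloor,\quad \bar w_i=2^{a_i/p}w_i,\quad\bar x_i=2^{b_i/q}x_i.$$
Then $|\bar w_i|,|\bar x_i|\le1$, and $\sum_i2^{-a_i}$ and $\sum_i2^{-b_i}$ are at most $2$. Fix $a_{\max}=O(\log dN)$ with $d2^{-a_{\max}}\le\varepsilon_N^p$. Zeroing the weights with $a_i>a_{\max}$ changes every prediction by at most $\varepsilon_N$, so we assume that the comparator has none.

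For $\ell\in\mathbb Z$, let $\langle w,x\rangle_\ell$ be the sum of $w_ix_i$ over coordinates with $b_i-a_i=\ell$. On these coordinates, $|w_ix_i|\le2^{-a_i-\ell/q}=2^{-b_i+\ell/p}$. Hence
$$|\langle w,x\rangle_\ell|\le2\tau_\ell,\qquad \tau_\ell=\begin{cases}2^{-\ell/q}&\ell\ge0,\\2^{-|\ell|/p}&\ell<0.\end{cases}\tag{2}$$

Fix a level $\ell$, put $D=2^{|\ell|}$, and choose $K\ge D$. For $j\le K$, $i\le d$ and $0\le a\le a_{\max}$, let $\xi_{j,i,a}\in\{0,\pm1\}$ be symmetric and nonzero with probability $2^{-a-\max(\ell,0)}$. Define
$$F_j(x)=\sum_i\xi_{j,i,b_i-\ell}\,\bar x_i,\qquad H_j(w)=\sum_i\xi_{j,i,a_i}\,\bar w_i,\qquad u=\tau_\ell D\,H(w),$$
omitting terms whose index is out of range.

On the sketch space $\mathbb R^K$, inner products and norms use the *uniform probability measure*. Thus $\langle u,F\rangle=K^{-1}\sum_ju_jF_j$. We write $r'$ for the conjugate of $r$.

**Lemma 1.** *Let the $\xi$'s be $\max(4,4\ell)$-wise independent. Put $(\mu_F,\mu_H)=(2,2/D)$ for $\ell\ge0$, and $(2/D,2)$ for $\ell<0$. For all $w,x$:*

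1. *$\langle u,F(x)\rangle$ has mean $\langle w,x\rangle_\ell$ and variance at most $14\tau_\ell^2D/K$.*
2. *$\Pr(F_j\ne0)\le\mu_F$, $\ \mathbb E\|F\|_2^2\le\mu_F$, and $\mathbb E\|u\|_2^2\le\tau_\ell^2D^2\mu_H$.*
3. *If $\ell>0$ and $r=2\ell$, then $\mathbb E\|F\|_{2r}^2\le(2r+2)^2$ and $\mathbb E\|u\|_{r'}^2\le12\tau_\ell^2$.*

We learn separate weights $v^\ell$ for each level. Call a level *sparse* if $q>2$ and $\ell>0$, and set $r=2\ell$ there. Call the other levels *Euclidean*, and set $r=2$. The protocol minimizes the convex loss
$$\phi\Big(\sum_\ell\langle v^\ell,F^\ell(x)\rangle,y\Big)+\frac1{\sqrt N}\sum_{\ell\text{ sparse}}\|F^\ell(x)\|_{2r}\,\|v^\ell\|_{r'}.\tag{3}$$
The penalty pays for compressing the output.

> **Algorithm 1 (Intermittent Mirror Descent).**
>
> Each level has a step size $\eta$, a grid width $\zeta$, an epoch length $h\le m$, and a public state that starts at zero. Its epochs are consecutive groups of $h$ machines, the last possibly shorter. Let $\Psi(\theta)=\frac12\|\theta\|_r^2$.
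>
> 1. Machine 1 broadcasts the seed and a uniform output time in $[N]$. For each level and each epoch but the last, it names a uniformly random machine of that epoch as *reporter*. All choices are independent.
> 2. Each machine initializes every level's $\theta$ to its public state. On each example it uses $v=\nabla\Psi(\theta)$, computes a subgradient of (3), and updates each level by $\theta\leftarrow\theta-\eta g$, where $g$ is that level's part of the subgradient.
> 3. A reporter broadcasts its total increment for its level, rounded without bias to $\zeta\mathbb Z^K$. This is added to the public state *when the epoch ends*. All other increments are discarded.
> 4. At the output time, the current machine reports the weights it is about to use. On a Euclidean level it sends its rounded increment so far. On a sparse level it sends $\|v\|_1$ and $N$ signed indices sampled proportionally to $|v_j|$.

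**Lemma 2.** *Consider one level, with comparator $u$ determined by the seed. Suppose that $\mathbb E\|u\|_{r'}^2\le U^2$ and $\mathbb E\|g_t\|_r^2\le X^2$ for all $t$. With $\eta=(U/X)\sqrt{h/(rN)}$ and $\zeta=\eta X$,*
$$\mathbb E\sum_{t=1}^N\langle v_t-u,g_t\rangle\le2UX\sqrt{rhN}.$$

**Theorem 2.** *For every $1<q<\infty$, Algorithm 1 can be configured to have excess risk $O(\varepsilon_N)$ in the dual $\ell_p/\ell_q$ model, at cost*
$$O\big(Nm^{\gamma(q)}\log^{O(1)}N+\log N\log(dN)\big).$$
*It uses $\mathrm{poly}(N,d)$ arithmetic operations and subgradient evaluations. Its output is additive: $\hat f(x)=\sum_if_i(x_i)$.*

**Proof sketch.** Take $q>2$ and a sparse level of amplitude $\tau$. Its sketch has about $N\tau^{2-q}$ coordinates. By Lemma 2 it can afford epochs of length about $\tau^{-2}$, so about $m\tau^2$ machines report. Its cost is therefore about $Nm\tau^{4-q}$. Below $\tau\approx m^{-1/2}$ there is a single epoch and no reporter. The worst level is $\tau=1$ when $q<4$, and $\tau\approx m^{-1/2}$ when $q>4$.

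For $q<2$ the negative levels dominate. Their sketched features are sparse, which makes their increments cheaper to send. This produces the transition at $4/3$.

### 3.2 Extension: All Symmetric Norms

**Theorem 3.** *For any pair of symmetric norms, if $N\ge\mathcal T(\delta)$, there is a one-pass protocol with excess risk $\tilde O(\delta)$ and cost $\tilde O(\mathcal C(\delta))$.*

Theorems 1 and 3 match up to polylogarithmic factors in both accuracy and cost. For general norms, the supports of a part can be much smaller than the dimension of an accurate sketch. We therefore subsample coordinates and use the following learner, whose messages scale with the supports. Norms here are unnormalized.

**Lemma 3.** *Suppose that adaptively chosen gradients $g_t\in[-1,1]^d$ are $k$-sparse. For every $s$ and $h\le m$, there is a one-pass online learner with $\|v_t\|_1=\tilde O(s)$ such that every fixed $s$-sparse $u\in[-1,1]^d$ satisfies*
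$$\mathbb E\sum_{t=1}^N\langle v_t-u,g_t\rangle\le\tilde O\big(\sqrt{s\min(s,k)\,hN}\big).$$
*It sends $\lceil m/h\rceil-1$ reports, each of expected length $\tilde O(\min\{\max(s,k),nk\})$.*

## 4 Discussion

For symmetric norms, the hardest distributed problems already arise from flat weights and flat features. Several questions remain.

- Our predictors are nonlinear in $x$ when $q\ne2$. Can a linear predictor, allowed to leave $\mathcal W$, attain the same cost?
- What are the exact logarithmic factors?
- The lower bound uses the kink of the absolute loss. What are the exponents for losses with bounded smoothness?

## Appendix A Proofs from Section 2

### Proof of Theorem 1

Fix a pair $(s,k)$ with $\tau\ge\delta$, and let $B$ be the protocol's cost. Put $a=\min(s,k)$ and $D=\max(1,k/s)$. Let $b$ be the largest power of two with $b\le\alpha a$, and let $S=Gb$. Then
$$S\ge\alpha s/2,\qquad SD\ge\alpha\max(s,k)/2.$$
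For a large constant $C_1$, set
$$\rho=\frac{\delta}{C_1\tau\log2m},\qquad\sigma=\frac{\tau}{b\rho}.$$
Since $b\le\tau^2/\delta^2$, we have $b\rho^2\le1/16$. Taking $C\ge128C_1$, we may assume excess risk at most $\tau\rho/128$.

**Step 1: The instance.** There are $G$ groups of $b$ blocks, and each block has $D$ coordinates. Each block $\beta$ has an independent parameter $\Theta_\beta$. It is zero with probability $1/2$, and otherwise uniform on $\{\pm e_1,\dots,\pm e_D\}$. Write $\Theta^g$ for the parameters of group $g$.

To draw an example, choose a uniform group $g$ and a uniform sign $Y$. With probability $1/2$, draw $z\in\{\pm1\}^{bD}$ uniformly. Otherwise, draw the coordinates of $Yz$ independently with mean vector $\rho\Theta^g$, and call the example *informative*. The label is $y=\sigma YV$, with $V$ uniform on $[0,1]$.

To form $x$, place $z$ in group $g$ and zeros elsewhere, repeat each coordinate $a/b$ times, and multiply by $\chi(k)$. Form $w$ from $\Theta$ by the same repetition, multiplying by $\omega(s)$. This uses $\max(s,k)$ coordinates. Since $x$ is $k$-sparse and $w$ is $s$-sparse, we have $x\in\mathcal X$ and $w\in\mathcal W$. Moreover, $\langle w,x\rangle=\sigma\rho\langle\Theta^g,z\rangle$.

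**Step 2: Small risk requires learning many blocks.** We have $\mathbb E_V|t-y|=\sigma/2+\psi(Yt)$, where
$$\psi(t)=-t+t_+^2/\sigma\quad(t\le\sigma),\qquad\psi(t)\le-t+t^2/\sigma\quad(t\in\mathbb R).$$
Suppose that group $g$ has $b_g$ nonzero blocks. On that group, $f^*=\langle w/8,\cdot\rangle$ satisfies
$$\mathbb EYf^*=\sigma\rho^2b_g/16,\qquad \mathbb E(f^*)^2\le\sigma^2\rho^2b_g/32.$$
Its risk, averaged over $\Theta$, is therefore at most $\sigma/2-\tau\rho/64$.

Let $\Pi$ be the transcript, including public coins, and let $M=\mathbb E[\Theta\mid\Pi]$. Clipping the output to $[-\sigma,\sigma]$ cannot increase its risk. Let $f_g$ be the clipped output on group $g$, viewed in $L_2$ of the uniform cube.

Conditionally on $g$, the uninformative examples contribute $\|f_g\|^2/(4\sigma)$ to $\mathbb E\psi$. The informative ones contribute at least $-\langle f_g,O\rangle/2$, where $O$ is the odd part of $\prod_{\beta\in g}(1+\rho\langle\Theta_\beta,z_\beta\rangle)$. By Parseval's identity,
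$$\|O-\rho\langle\Theta^g,\cdot\rangle\|^2\le\sum_{j\ge3}(b\rho^2)^j/j!\le(b\rho^2)^3.$$
Conditioning on $\Pi$ and minimizing over $\|f_g\|$ gives
$$\mathbb E[\psi\mid\Pi,g]\ge-\frac\sigma4\big(\rho\|M^g\|_2+(b\rho^2)^{3/2}\big)^2\ge-\frac\sigma2\big(\rho^2\|M^g\|_2^2+(b\rho^2)^3\big).$$
The average excess risk is thus at least $\tau\rho\big(\frac1{64}-\frac{\mathbb E\|M\|_2^2}{2S}-\frac1{512}\big)$. It follows that
$$\mathbb E\|M\|_2^2\ge S/100.\tag{4}$$

**Step 3: Description length and sample size.** Independence of the blocks and Pinsker's inequality give
$$B\ge I(\Theta;\Pi)\ge\sum_\beta I(\Theta_\beta;\Pi)\ge\tfrac12\mathbb E\|M\|_2^2\ge S/200.$$
This is the first term of (1).

Let $d_\beta$ be the total variation distance between the laws of $\Pi$ under $\Theta$ and under $\Theta$ with block $\beta$ zeroed. Under the second law, $\Pi$ is independent of the centered vector $\Theta_\beta$. Hence
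$$\mathbb E\|M_\beta\|_2^2=\mathbb E\langle M_\beta,\Theta_\beta\rangle\le2\mathbb Ed_\beta,$$
and (4) gives
$$\frac1S\sum_\beta\mathbb Ed_\beta\ge\frac1{200}.\tag{5}$$
The two corresponding laws of the entire sample have KL divergence at most $N\rho^2/(2G)$. So (5) forces $N\ge G/(10^4\rho^2)$, which is at least $T$ for large $C_1$.

The bound $N\ge G/(10^4\rho^2)$ used only $b\rho^2\le1/16$ and excess risk at most $\tau\rho/128$. For dual pairs, taking $b=D=1$ with $G=1$ or $G\approx N$ shows that $\varepsilon_N$ is the optimal rate even for unrestricted predictors.

**Step 4: The direct sum.** Assume $T>n$. Let $\Xi$ consist of the public coins and all the randomness in the examples, except the vectors $Yz$ of the informative examples. It is independent of $\Theta$.

Fix a block $\beta$. By Chernoff's bound, with probability at least $0.999$ every machine has at most $n'=O(n/G+\log2m)$ examples from its group. Condition on such a $\Xi$ and on the other blocks' parameters. Let $P_0$ be the resulting law when $\Theta_\beta=0$.

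Let $Z_{ij}$ list coordinate $j$ of block $\beta$ of $Yz$, over machine $i$'s informative examples in that group. Write $Z_\beta=(Z_{ij})_{i,j}$. Under $P_0$ these lists are independent and uniform. When $\Theta_\beta=\pm e_j$, the density of the data is $\prod_iL_i(Z_{ij})$, where $L_i(z)=\prod_t(1\pm\rho z_t)$.

Put $\kappa=C_2\rho\sqrt{n'\log2m}$, where $C_2$ is a large constant chosen before $C_1$. Since $T\ge\max(n,G)$,
$$\kappa^2=O\Big(\frac{\max(n,G)}{C_1^2T}\Big)\le\frac14.\tag{6}$$
Under both the uniform and the biased law, $\log L_i$ is a sum of at most $n'$ independent terms of size $O(\rho)$, with total mean $O(n'\rho^2)$. Hoeffding's inequality gives $\Pr(|L_i-1|>\kappa/2)\le1/(4000m)$ under both.

Clip $L_i$ to $[1-\kappa/2,1+\kappa/2]$ and add a constant to restore mean one. The resulting density $\tilde L_i$ satisfies $|\tilde L_i-1|\le\kappa$ and is within $1/(2000m)$ of $L_i$ in total variation. Let $\tilde P_j$ be the law of the transcript under these densities.

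The probability of a transcript, given the inputs, factors over the machines. Their inputs therefore remain independent under $P_0$ given $\Pi$. Consequently
$$\frac{\tilde P_j(\pi)}{P_0(\pi)}=\prod_i(1+e_{ij}(\pi)),\qquad e_{ij}=\mathbb E_0[\tilde L_i(Z_{ij})\mid\Pi]-1.$$
We have $\mathbb E_0e_{ij}=0$, and $-\log(1+e)\le-e+e^2$ for $|e|\le1/2$. With Pinsker's inequality, this bounds the divergence between the transcript laws:
$$\mathrm{KL}(P_0\|\tilde P_j)\le\sum_i\mathbb E_0e_{ij}^2\le2\kappa^2\sum_iI_0(Z_{ij};\Pi).$$
By independence of the lists, the average over $j$ is at most $2\kappa^2I_0(Z_\beta;\Pi)/D$.

Each block is zero with probability $1/2$, and the $Z_\beta$ are independent given $(\Theta,\Xi)$. Thus
$$\sum_\beta\mathbb EI_0(Z_\beta;\Pi)\le2\sum_\beta I(Z_\beta;\Pi\mid\Theta,\Xi)\le2B.$$
Applying Pinsker's and Jensen's inequalities to (5) yields
$$\frac1{200}\le\frac2{1000}+\kappa\sqrt{\frac{2B}{SD}}.$$
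So $B=\Omega(SD/\kappa^2)$. By (6), this is at least a constant times the second term of (1). ∎

### Proof of Corollary 1

Apply Theorem 1 with $\delta=L\varepsilon_N$, where $L=CA\log2m$. Take $\min(s,k)$ to be the power of two in $[N,2N)$. Then $\alpha\min(s,k)=\tau^2/\delta^2$. All pairs used below fit in dimension $2N^{1+q}$.

Suppose $q\ge2$, and take $k=Ds$, so that $\tau=D^{-1/q}$. With $D=1$, the first term of (1) is $N/L^2$. This suffices if $m\le L^2$. Otherwise, the second term equals $Nm\tau^{4-q}/L^4$ whenever $\tau^2>L^2/m$. Taking $D=1$ gives $Nm/L^4$. Taking the largest admissible power of two gives $\Omega(Nm^{q/2-1}/L^q)$.

Suppose $q<2$, and take $s=Gk$. Then $\tau=G^{-1/p}$ and
$$\alpha s=T=G^{1-2/p}N^{2/p}/L^2.$$
The largest power of two $G\le N/L^p$ gives a first term of $\Omega(N/L^p)$. This suffices if $m^{2/p}\le2L^2$. Otherwise, the largest power of two $G\le n$ has $\tau\ge\delta$ and $T>n$. Its second term is $T^2/n=\Omega(Nm^{4/p-1}/L^4)$, and $4/p-1=3-4/q$. ∎

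## Appendix B Proofs from Section 3

We use two facts from Ball, Carlen and Lieb (1994). The function $\frac12\|\cdot\|_r^2$ is $(r-1)$-smooth for $r\ge2$, and $(r-1)$-strongly convex for $1<r\le2$, in both cases with respect to $\|\cdot\|_r$.

### Proof of Lemma 1

The terms of $F_j$ and $H_j$ are centered, pairwise independent and bounded by one. The expected numbers of nonzero terms are at most $\mu_F$ and $\mu_H$, respectively. This proves part 2.

The two sums share a variable exactly when $b_i-a_i=\ell$. Hence
$$\mathbb EF_jH_j=2^{\ell/q-\max(\ell,0)}\langle w,x\rangle_\ell=\frac{\langle w,x\rangle_\ell}{\tau_\ell D}.$$
Expanding the fourth moment gives
$$\mathbb EF_j^2H_j^2\le3\mu_F\mu_H+\min(\mu_F,\mu_H)=14/D.$$
The products $F_jH_j$ are uncorrelated across $j$, which proves part 1.

For part 3, a sum of $J$-wise independent indicators with mean at most $\mu$ has $J$th moment at most $\sum_i\binom Ji J^{J-i}\mu^i=(J+\mu)^J$. So $\mathbb EF_j^{2r}\le(2r+2)^{2r}$, and Jensen's inequality gives the bound on $F$.

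Counting nonzero terms over all $j$ gives
$$\mathbb E\|H\|_1^2\le(2/D)^2+2/(DK)\le6/D^2.$$
Also $\mathbb E\|H\|_2^2\le2/D$. Since $\|H\|_{r'}\le\|H\|_1^{1-2/r}\|H\|_2^{2/r}$, Hölder's inequality gives $\mathbb E\|H\|_{r'}^2\le6D^{-2+2/r}=12/D^2$. ∎

### Proof of Lemma 2

Let $\Gamma(\theta)=\Psi(\theta)-\langle u,\theta\rangle+\frac12\|u\|_{r'}^2\ge0$. Suppose that machine $i$ of epoch $e$ moves from the public state $\theta^e$ to $\theta^e+\Delta_i$. Summing the smoothness inequality over its examples gives
$$\eta\sum_t\langle v_t-u,g_t\rangle\le\Gamma(\theta^e)-\Gamma(\theta^e+\Delta_i)+\frac{r\eta^2}2\sum_t\|g_t\|_r^2.$$
The reporter's identity affects no iterate, on any level, before this epoch ends. It is therefore independent of the epoch's increments. The rounding is unbiased and has norm at most $\zeta$, so
$$\mathbb E\Gamma(\theta^{e+1})\le\frac1h\sum_{i\in e}\mathbb E\Gamma(\theta^e+\Delta_i)+\frac{r\zeta^2}2.$$
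Sum over the machines, using $\Gamma\ge0$ in the last epoch. The expected regret, multiplied by $\eta$, is at most
$$\tfrac12hU^2+\tfrac12mr\zeta^2+\tfrac12r\eta^2NX^2\le\tfrac12hU^2+r\eta^2NX^2.$$
Substituting $\eta$ finishes the proof. ∎

### Proof of Theorem 2

Write $\varepsilon=\varepsilon_N$ and $\lambda=\log_2(2N)$, and first suppose $q\ne2$.

**Sketches.** Keep the $O(\lambda)$ levels with $\tau_\ell\ge\varepsilon$. By (2), the others contribute $O(\varepsilon)$ to any prediction. Set
$$T_\ell=\tau_\ell^2D/\varepsilon^2,\qquad K=\lceil\lambda^2T_\ell\rceil\ge D.$$
By Lemma 1, for every fixed $w,x$,
$$\mathbb E\Big|\sum_\ell\langle u^\ell,F^\ell(x)\rangle-\langle w,x\rangle\Big|=O(\varepsilon).$$
There are $\mathrm{poly}(d,N)$ variables $\xi$, each determined by $O(\log dN)$ fair bits. A random polynomial of degree $O(\lambda)$ over a binary field of size $\mathrm{poly}(d,N)$ provides the required independence. This gives the stated seed length.

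**Risk.** Lemma 1 lets us apply Lemma 2 with $UX=2\tau_\ell\sqrt D$ on Euclidean levels. On sparse levels $\|g_t\|_r\le2\|F(x_t)\|_{2r}$, so we may take $UX=O(\ell\tau_\ell)$. The expected penalty at the comparator is $O(\sum_{\ell>0}\ell\tau_\ell/\sqrt N)=O(\varepsilon)$.

The weights used at time $t$ are independent of example $t$. Convexity and Lemma 2 therefore bound the expected population value of (3) at the output time by
$$L_{\mathcal D}(\langle w,\cdot\rangle)+O(\varepsilon)+2\sum_\ell UX\sqrt{rh/N}.\tag{7}$$

On a Euclidean level, $v=\theta$. Rounding the output changes a prediction by at most $\zeta\|F(x)\|_2$, whose expectation is at most that level's term in (7).

On a sparse level, the output averages $\|v\|_1\operatorname{sgn}(v_j)F_j(x)$ over the sampled indices. It is unbiased, with variance at most
$$\|v\|_1\langle|v|,F(x)^2\rangle/N\le\|v\|_{r'}^2\|F(x)\|_{2r}^2/N.$$
The penalty in (3) covers this error. Rounding $\|v\|_1$ to a multiple of $1/(NK)$ adds at most $\|F(x)\|_1/N$. So it remains to make the sum in (7) of order $\varepsilon$.

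**Encoding.** The sum of the absolute values of the integers in a rounded increment has expectation at most $Kn$. Since $\log(1+z)\le\log(1+Kn)+z/(Kn)$, a report costs $O(\lambda)$ bits per nonzero entry in expectation, plus $O(\lambda)$. Naming a reporter costs $O(\lambda)$ bits. Each sparse output costs $O(N\lambda)$ expected bits. Below, $\tilde O$ hides only powers of $\lambda$.

**The case $q>2$.** On Euclidean levels take $h=1$. Here $\tau_\ell\sqrt D=2^{-|\ell|(1/p-1/2)}$ is summable. These levels contribute $O(\varepsilon)$ to (7) and cost $\tilde O(Nm)$.

On sparse levels take $h=\min(m,\lceil\lambda^{-5}\tau_\ell^{-2}\rceil)$. Their contribution to (7) is
$$O(N^{-1/2})\sum_{\ell>0}\ell^{3/2}(\tau_\ell+\lambda^{-5/2})=O(\varepsilon),$$
where the sum has $O(\lambda)$ terms. A level with $\tau_\ell^2\le1/(\lambda^5m)$ has no reporters. Any other level has at most $\lambda^5m\tau_\ell^2$ reporters, each sending $\tilde O(N\tau_\ell^{2-q})$ bits. Maximizing $Nm\tau^{4-q}$ over this range gives $\tilde O(Nm^{\max(1,q/2-1)})$.

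**The case $q<2$.** All levels are Euclidean. For $\ell\le0$ we have $D\le N$ and $T_\ell=N(D/N)^{1-2/p}$. For $\ell>0$ we have $T_\ell=N^{2/p}D^{1-2/q}$. Both sequences are geometric, so $\sum_\ell\sqrt{T_\ell/N}=O(1)$.

Take $h=\min(m,\lceil N/(\lambda^2T_\ell)\rceil)$. The sum in (7) is then
$$O(\varepsilon)\sum_\ell\big(\sqrt{T_\ell/N}+1/\lambda\big)=O(\varepsilon).$$
Including the output, level $\ell$ sends at most $1+\lambda^2T_\ell/n$ increments. For $\ell\le0$, each has at most $K\min(1,2n/D)$ nonzero entries in expectation, by Lemma 1. The level therefore costs
$$\tilde O\Big(T_\ell+\frac{T_\ell^2}{\max(n,D)}\Big)=\tilde O\Big(N+\frac{N^{4/p}D^{2-4/p}}{\max(n,D)}\Big).$$
The last fraction increases on $[1,n]$ and is a power of $D$ on $[n,N]$. Its maximum is at $D=n$ or $D=N$, where it equals $Nm^{4/p-1}$ or $N$. Positive levels have $T_\ell\le T_0$, so they obey the bound for level zero.

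**The case $q=2$.** Use one Euclidean component with $K=N$ and $h=1$. Put $F_j=\sum_i\xi_{ji}x_i$ and $u_j=\sum_i\xi_{ji}w_i$, with four-wise independent signs. The sketch is unbiased with variance $O(1/N)$, and $U=X=1$. The same argument gives risk $O(\varepsilon)$ and cost $\tilde O(Nm)$. This case is essentially the protocol of Acharya et al. ∎

### Proof of Lemma 3

Assume $s,k\le d$, and put
$$\Lambda=\sqrt{s\min(s,k)},\qquad\lambda=\log(3dN),\qquad\mathcal U=\{z:\|z\|_1\le s,\ \|z\|_2\le\sqrt s\}.$$
Then $u\in\mathcal U$. The support function of $\mathcal U$ is a norm satisfying $\|g\|_*\le\min(s\|g\|_\infty,\sqrt s\|g\|_2)$.

Use epochs and reporters as in Algorithm 1. Epoch $e$ has a public point $z^e\in\mathcal U$. Each machine plays $v_t=z^e+c_t$, where $c_t$ is a local correction.

**The correction.** Say that coordinate $j$ is in *phase* $a\ge0$ if its number of earlier nonzero gradients on this machine lies in $[2^a-1,2^{a+1}-1)$. Let $g_t^a$ be $g_t$ restricted to the coordinates in phase $a$, and let $\Delta^a=\sum_tg_t^a$.

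For each phase put $\eta_a=2^{-a/2}/2$, and define
$$Z_{j,\pm}=(dN)^{-2}\prod_{t'<t}(1\mp\eta_ag^a_{t',j}),\qquad Z=1+\sum_{j,\pm}Z_{j,\pm},\qquad c^a_{t,j}=2s\frac{Z_{j,+}-Z_{j,-}}Z.$$
Coordinate $j$ of $c_t$ is taken from its current phase. Thus $c_t$ depends only on the past, $\|c_t\|_1=O(s\lambda)$, and $\langle c_t,g_t\rangle=\sum_a\langle c_t^a,g_t^a\rangle$.

Each step multiplies $Z$ by $1-\eta_a\langle c_t^a,g_t^a\rangle/(2s)$. Initially $\log Z\le2/(dN^2)$. A coordinate has at most $2^a$ nonzero gradients in phase $a$. So $\log(1+z)\ge z-z^2$ shows that, at the end,
$$\log Z\ge\eta_a\max_j(|\Delta_j^a|-L_a)_+,\qquad L_a=3\lambda/\eta_a.$$
Let $\tilde\Delta^a$ be $\Delta^a$ clipped to $[-L_a,L_a]$. Using $\log(1+z)\le z$, we obtain
$$\sum_t\langle c_t^a,g_t^a\rangle\le\frac4{\eta_aN^2}-2s\|\Delta^a-\tilde\Delta^a\|_\infty.$$
Put $\tilde\Delta=\sum_a\tilde\Delta^a$. Since $\|z^e-u\|_1\le2s$, the machine's regret satisfies
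$$\sum_t\langle v_t-u,g_t\rangle\le\langle z^e-u,\tilde\Delta\rangle+O(1/N).\tag{8}$$
If coordinate $j$ has $n_j$ nonzero gradients, then $|\tilde\Delta_j|=O(\lambda\sqrt{n_j})$. Also $n_j\le n$ and $\sum_jn_j\le nk$. Hence $\tilde\Delta$ is $nk$-sparse, with
$$\|\tilde\Delta\|_2^2=\tilde O(nk),\qquad\|\tilde\Delta\|_*=\tilde O(\Lambda\sqrt n).$$

**The report.** Put $\kappa=\Lambda\sqrt n/s$. Discard the entries of $\tilde\Delta$ smaller than $\kappa/N$ in magnitude. Summed over all machines, this changes (8) by $O(\Lambda\sqrt n)$.

Round each remaining entry without bias to an adjacent signed power of two. Send all entries of magnitude at least $\kappa$. For each smaller magnitude $2^i$, send that entire layer with probability $(2^i/\kappa)^2$. The receiver divides it by this probability.

There are $O(\lambda)$ small layers, and each has expected squared sup norm at most $\kappa^2$ after rescaling. The report $\hat\Delta$ is thus unbiased for the retained part of $\tilde\Delta$, and $\mathbb E\|\hat\Delta\|_*^2=\tilde O(\Lambda^2n)$. Its expected number of entries is at most
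$$\min\big(nk,\,4\|\tilde\Delta\|_2^2/\kappa^2\big)=\tilde O(\min\{nk,\max(s,k)\}).$$
Each entry takes $O(\lambda)$ bits.

**The public point.** Update $z^e$ by mirror descent over $\mathcal U$ on the reports, with regularizer
$$\|z\|_2^2/s+\lambda\|z\|_{1+1/\lambda}^2/s^2.$$
This function is $O(\lambda)$ on $\mathcal U$ and $\Omega(1)$-strongly convex in the norm whose unit ball is $\mathcal U$. The standard mirror descent bound gives expected regret $\tilde O(\Lambda\sqrt n\sqrt{m/h})$ on the reports.

Each report is unbiased for the average of its epoch's $h$ retained vectors. So the right sides of (8), summed over all epochs but the last, have expectation at most $\tilde O(\Lambda\sqrt{hN})$. The last epoch adds $\tilde O(h\Lambda\sqrt n)$, which is no larger. ∎

### Proof of Theorem 3

Sort the coordinates of $w$ by decreasing magnitude. For each power of two $s\le d$, let $w^{(s)}$ retain those with rank in $[s,2s)$. It is $s$-sparse, and its entries are at most $\omega(s)$ in magnitude. Define $x^{(k)}$ likewise. Then
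$$\langle w,x\rangle=\sum_{s,k}\langle w^{(s)},x^{(k)}\rangle,\qquad|\langle w^{(s)},x^{(k)}\rangle|\le\tau(s,k).$$
Discarding the pairs with $\tau<\delta$ costs $\tilde O(\delta)$. Each remaining pair becomes one component of the predictor.

**Subsampling.** Round $\alpha$ up to a power of two. Select each coordinate with probability $\alpha$, using $J$-wise independence with $J=\Theta(\log(2d/\delta))$. Machine 1 broadcasts the seed.

Let $F(x)$ and $u$ be the restrictions of $x^{(k)}/\chi(k)$ and $w^{(s)}/\omega(s)$ to the selected coordinates. Put $\nu=\omega(s)\chi(k)/\alpha$. Then $\nu\langle u,F\rangle$ is unbiased for $\langle w^{(s)},x^{(k)}\rangle$. Its variance is zero if $\alpha=1$, and otherwise at most $\tau^2/(\alpha\min(s,k))\le\delta^2$.

By its $J$th factorial moment, a sum of $J$-wise independent indicators with mean at most $\mu$ exceeds $J+2\mu$ with probability at most $2^{-J}$. Replace $F$ by zero if it has more than $J+2\alpha k$ nonzero entries. Replace $u$ by zero if it has more than $J+2\alpha s$. This adds expected error at most $2^{1-J}d\le\delta$. Since $\alpha s,\alpha k\ge1$, the sparsities are now $\tilde O(\alpha k)$ and $\tilde O(\alpha s)$.

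**Learning.** Predict with the sum of $\nu\langle v_t,F(x_t)\rangle$ over all components. Feed each component's learner from Lemma 3 the gradient $\phi'_tF(x_t)$, where $\phi'_t$ is a subgradient of the loss at the common prediction. Take $h=\min(m,\lfloor N/T\rfloor)$, which is positive because $N\ge\mathcal T(\delta)$.

A component contributes
$$\tilde O\big(\nu\alpha\sqrt{s\min(s,k)\,h/N}\big)=\tilde O\big(\delta\sqrt{Th/N}\big)=\tilde O(\delta)$$
to the average regret. By convexity, the predictor used at a uniformly random time has excess risk $\tilde O(\delta)$.

If $T\le n$, the component sends no reports. Otherwise it sends at most $2T/n$, each of expected length
$$\tilde O(\alpha\min\{\max(s,k),nk\})=\tilde O\Big(\frac{\alpha\max(s,k)\,n}{\max(n,G)}\Big).$$
The total is within the second term of (1), up to logarithmic factors.

**Output.** At the output time, round each component's $v$ independently and without bias to $\zeta\mathbb Z^d$. The result has $\tilde O(\min(d,\alpha s/\zeta))$ nonzero entries in expectation. The expected prediction error is
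$$\tilde O\big(\nu\sqrt{\min(\zeta\alpha s,\zeta^2\alpha k)}\big).$$
If $\alpha<1$, take $\zeta=1$. This gives error $\tilde O(\delta)$ and cost $\tilde O(\alpha s)$.

If $\alpha=1$, define
$$e(s')=(s/s')\,\omega(s)\chi(k)\sqrt{\min(s',k)}.$$
Let $s_1\ge s$ be the least power of two with $e(s_1)\le\delta$, and take $\zeta=s/s_1$. We have $s_1\le\mathrm{poly}(d/\delta)$. The error is $\tilde O(\delta)$ and the cost is $\tilde O(\min(s_1,d))$. If $s_1=s$, this is within the budget.

Otherwise, let $s_2$ be the largest power of two with $s_2<s_1$ and $s_2\le d$. Then $s_2\ge s$ and $e(s_2)>\delta$. Averaging over permutations shows that $\omega(s_2)\ge(s/s_2)\omega(s)$. Hence
$$\tau(s_2,k)>\delta\sqrt{\min(s_2,k)}.$$
So $(s_2,k)$ appears in (1) with $\alpha=1$, and $\mathcal C(\delta)\ge s_2\ge\min(s_1,d)/2$. The output is again within the budget. Summing over the $O(\log^2 2d)$ components completes the proof. ∎
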